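# Short Proofs for Exact Learning of Lightweight Description Logic TBoxes

Claude

*Autonomous unpublished manuscript*

## Abstract

Konev, Lutz, Ozaki, and Wolter (2014) classified three description logics by whether their TBoxes can be learned in polynomial time from entailment and equivalence queries. The answer is positive for (1) DL-Lite$^\exists_{\mathcal R}$ and (2) $\mathcal{EL}_{\mathsf{lhs}}$, and negative for (3) $\mathcal{EL}$, even with acyclic targets. We give short, self-contained proofs of all three parts. Our algorithm for (1) has two rewriting rules and never decides subsumption itself. It therefore attains polynomial time, a bound that the journal version of that work left open. The proof of (3) consists of a relabelling of tree models and a pigeonhole argument.

---

An engineer who builds an ontology usually has to obtain its content from a domain expert. Exact learning (Angluin 1988) models this as a dialogue between a learner and an oracle. The learner knows the logic and the signature $\Sigma$ of a target TBox $\mathcal T$ and must output an equivalent TBox. It may ask two kinds of questions, both formulated in that logic and signature:

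- an *entailment query* presents an inclusion $\alpha$, and the oracle says whether $\mathcal T\models\alpha$;
- an *equivalence query* presents a TBox $\mathcal H$, and the oracle either confirms that $\mathcal H$ is equivalent to $\mathcal T$ or supplies a *counterexample*, an inclusion in the same logic and signature that is entailed by exactly one of the two.

A deterministic learner runs in *polynomial time* if, for some polynomial $p$, the time used at any moment is at most $p(|\mathcal T|,m)$, where $m$ is the size of the largest counterexample received by then.

We reprove the three-part main result of Konev et al. (2014), with the following simplifications.

For DL-Lite$^\exists_{\mathcal R}$, the original algorithm uses five normalization rules, a normal form for the target, a separate routine for combining inclusions, and subsumption tests against the hypothesis. Ours uses two rules and none of the rest. The main change is that when an inclusion is split in two, we keep both halves instead of testing which one is still a counterexample. This matters for the running time. Subsumption in this logic is NP-complete, and for that reason the journal version (Konev et al. 2018) claims only polynomially many queries of polynomial size.

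For $\mathcal{EL}_{\mathsf{lhs}}$ the gain is more modest. We keep the original scheme but change the test that selects an example for refinement. This removes the simulation test and gives the main invariant in a few lines.

For $\mathcal{EL}$, the original proof takes six lemmas, including an imported characterization of subsumption under acyclic TBoxes and an induction over all possible queries. We need two lemmas, both proved directly on models.

The two upper bounds come first and the lower bound last. The three sections are independent. We do not revisit the side results on learning with only one kind of query.

**Related Work.** The closest proofs, and the simplest earlier ones we know, are those of Konev et al. (2014; 2018). We use none of their lemmas but several of their ideas. Our two rules adapt their merging, role saturation and minimization rules, and they also bound concept size by an embedding into a canonical model. The $\mathcal{EL}_{\mathsf{lhs}}$ algorithm follows their product-based lifting of propositional Horn learning (Angluin, Frazier, and Pitt 1992), with a refinement test in the style of Frazier and Pitt (1993). Our hard TBoxes are a variant of theirs, and they too shorten counterexamples to paths. The adversary method is due to Angluin (1988). Intersecting countermodels to count clauses is familiar from certificates for Horn formulas (Arias et al. 2006).

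Later work treats data retrieval queries (Konev, Ozaki, and Wolter 2016) and finite characterizations of ontologies (Funk, Hosemann, and Lutz 2026). Ozaki (2021) gives a survey.

## Preliminaries

A *role* is a role name $r$ or its inverse $r^-$, with $(r^-)^-=r$. *$\mathcal{ELI}$ concepts* are built from $\top$ and concept names using $C\sqcap D$ and $\exists r.C$. *$\mathcal{EL}$ concepts* are those without inverses. The *basic concepts* are the concept names and the concepts $\exists r.\top$ with $r$ a role. A TBox is a finite set of concept inclusions (CIs) and role inclusions, with the usual semantics. The three logics admit the following inclusions:

- DL-Lite$^\exists_{\mathcal R}$: $r\sqsubseteq s$ for roles $r,s$, and $B\sqsubseteq C$ with $B$ basic and $C$ an $\mathcal{ELI}$ concept;
- $\mathcal{EL}$: $C\sqsubseteq D$ with $C,D$ $\mathcal{EL}$ concepts;
- $\mathcal{EL}_{\mathsf{lhs}}$: $C\sqsubseteq A$ with $C$ an $\mathcal{EL}$ concept and $A$ a concept name.

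An $\mathcal{EL}$ TBox is *acyclic* if it consists of statements $A\sqsubseteq C$ and $A\equiv C$, at most one for each concept name $A$, and no name depends on itself through them. Size, written $|\cdot|$, is length as a string, each name counting as one symbol. In particular $|\Sigma|\le|\mathcal T|$.

We identify a concept with a rooted tree whose nodes are labelled by sets of concept names and whose edges each carry one role. Conjunction identifies roots, and $\exists r.C$ puts a new root above $C$. An $r$-edge from $x$ to $y$ is also an $r^-$-edge from $y$ to $x$. A *subtree* is a node with all its descendants, and $l(C)$ is the root label of $C$. A tree can also be read as an interpretation.

A *homomorphism* from a tree to an interpretation sends each node to an element satisfying its label and each $r$-edge to a pair in $r$. By induction on $C$, we have $d\in C^{\mathcal I}$ iff some homomorphism from $C$ to $\mathcal I$ sends the root to $d$. For trees, $C\to D$ denotes a root-preserving homomorphism, or the existence of one. It implies $\models D\sqsubseteq C$.

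## Learning DL-Lite$^\exists_{\mathcal R}$ TBoxes by Folding and Cutting

The learner first uses entailment queries to find the set $\mathcal R$ of all role inclusions over $\Sigma$ entailed by $\mathcal T$. Write $r\le s$ if $r\sqsubseteq s\in\mathcal R$. Every hypothesis has the form
$$\mathcal H=\mathcal R\cup\{B\sqsubseteq C_B\mid B\text{ a basic concept over }\Sigma\},$$
where the node labels of the trees $C_B$ may contain arbitrary basic concepts. There are two kinds of *moves*.

**Fold.** In some $C_B$, take an $r$-edge from $z$ to $x$ and an $s$-edge from $z$ to $y\ne x$. (One of $x,y$ may be the parent of $z$.) Take a role $t$ with $t\le r$ and $t\le s$. Identify $x$ and $y$, uniting their labels, and replace the two edges by one $t$-edge from $z$.

**Cut.** In some $C_B$, take a non-root node $x$ with a child $y$. Let $\exists r.E$ consist of the edge from $x$ to $y$ and the subtree at $y$. Take a basic concept $B'$. Detach $\exists r.E$ from $x$, add $B'$ to the label of $x$, and attach $\exists r.E$ to the root of $C_{B'}$.

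The result of either move entails the previous hypothesis. A move is *valid* if $\mathcal T$ entails its result, which at most two entailment queries decide. A hypothesis is *stable* if $\mathcal T$ entails it and it has no valid move.

> **Algorithm 1**
> 1. Compute $\mathcal R$ and set $C_B:=\top$ for every $B$.
> 2. While the equivalence query $\mathcal H$ yields a counterexample $B\sqsubseteq C$: set $C_B:=C_B\sqcap C$, then make valid moves until none is left.
> 3. Output $\mathcal H$.

Throughout, $\mathcal T\models\mathcal H$ and $\mathcal R\subseteq\mathcal H$, so every counterexample is indeed a CI entailed by $\mathcal T$. Each move decreases the sum of the depths of all nodes. A round that begins with $N$ nodes, including those of $C$, therefore reaches a stable hypothesis within $N^2$ moves.

**Example 1.** Let $\mathcal T=\{A\sqsubseteq\exists r.A\}$, with first counterexample $A\sqsubseteq\exists r.\exists r.\exists r.\top$. Two cuts with $B'=A$ turn $C_A$ into $\exists r.A\sqcap\exists r.A\sqcap\exists r.\top$. Two folds then give $\exists r.A$.

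**Lemma 2.** *In a stable hypothesis, each $C_B$ has at most $|\mathcal T|+2$ nodes.*

**Proof.** We build the canonical model $\mathcal U$ of $B$ as a tree, reading each $t$-edge as a member of every role $s\ge t$. Start with the tree of $B$, which is a labelled node or a single edge. Whenever a node $d$ satisfies the left-hand side of a CI $B'\sqsubseteq D\in\mathcal T$, attach a fresh copy of $D$ with its root at $d$. Do this eventually, and only once, for every such node and CI. The limit $\mathcal U$ is a model of $\mathcal T$. Its *core* consists of the initial tree and the copies attached at the root, and has at most $|\mathcal T|+2$ nodes.

For every model $\mathcal I$ of $\mathcal T$, the following hold.

(a) $\mathcal U$ maps homomorphically to $\mathcal I$, with the root sent to any prescribed instance of $B$.

(b) Suppose the edge from $d$ to its child $e$ lies in the copy attached at $d$ for $B'\sqsubseteq D$. Then this edge and the subtree at $e$ map homomorphically to $\mathcal I$, with $d$ sent to any prescribed instance of $B'$. The label of $d$ is ignored here.

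To see this, first map the initial tree in (a), or the relevant part of the copy of $D$ in (b), and then follow the construction. Each later attachment, at a node $f$, is triggered by the label of $f$ or by an edge incident with $f$. These have already been mapped. So the image of $f$ satisfies the left-hand side of the CI being applied, hence its right-hand side, and the map extends.

Since $\mathcal T\models B\sqsubseteq C_B$, there is a homomorphism $h:C_B\to\mathcal U$. Suppose $h(x)=h(y)$ for distinct neighbours $x,y$ of a node $z$. Fold them, taking for $t$ the role of the edge from $h(z)$ to $h(x)$. The result still maps to $\mathcal U$, so the move is valid by (a), contrary to stability. Thus $h$ sends paths without backtracking to paths without backtracking. As $\mathcal U$ is a tree, $h$ is injective and sends children to children.

It remains to show that the image of $h$ lies in the core. Otherwise, some node $x$ has a child $y$ with $h(x)$ inside the core and $h(y)$ outside. Then $h(x)$ is not the root, and $h(y)$ lies in a copy attached at $h(x)$ for some CI $B'\sqsubseteq D$. Cut at $x,y$ using $B'$. What remains of $C_B$, with $B'$ added at $x$, follows from $B$ under $\mathcal T$ by (a). The detached concept $\exists r.E$ follows from $B'$ under $\mathcal T$ by (b). So the cut is valid, again contrary to stability. ∎

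**Lemma 3.** *Algorithm 1 makes $O(|\mathcal T|^3)$ rounds.*

**Proof.** Fix a round, and call the stable hypothesis that precedes it, and its nodes, *old*. We claim that each old tree survives as a top part of the corresponding current tree, with labels possibly enlarged and roles possibly lowered with respect to $\le$.

Only a fold with $x$ and $y$ both old, or a cut with $y$ old, could destroy this property. In either case all nodes named in the move are old. The same move, with the same $t$ or $B'$, can then be made in the old hypothesis. Its result there is entailed by its result in the current hypothesis, and hence by $\mathcal T$. This contradicts stability and proves the claim.

Define the *weight* of a hypothesis by counting $1$ for each entry of each node label and $|\{s\mid r\le s\}|$ for each edge with role $r$. By the claim, the weight grows during the round unless the trees end up unchanged apart from replacing roles by equivalent ones. That is impossible, since the new hypothesis entails the counterexample and the old one does not.

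There are at most $2|\Sigma|$ basic concepts and at most $2|\Sigma|$ roles. By Lemma 2, a stable hypothesis thus has weight $O(|\Sigma|^2|\mathcal T|)$. ∎

By Lemma 2, the number $N$ of nodes in a round is polynomial in $|\mathcal T|$ and the size of the counterexample. Each of the at most $N^2$ moves is found by trying $O(N^2|\Sigma|)$ candidates. Together with Lemma 3, this proves the first part.

**Theorem 4.** *Algorithm 1 learns DL-Lite$^\exists_{\mathcal R}$ TBoxes in polynomial time.*

## Learning $\mathcal{EL}_{\mathsf{lhs}}$ TBoxes by Taking Products

In this section all trees are $\mathcal{EL}$ concepts. The nodes of the *product* $C\times E$ are the pairs $(x,y)$ reached from the pair of roots by descending in both trees along edges with the same role. The label of $(x,y)$ is the intersection of the labels of $x$ and $y$. By induction on concepts, $(x,y)$ satisfies an $\mathcal{EL}$ concept iff both $x$ and $y$ do. The projections give $C\times E\to C$ and $C\times E\to E$.

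We say that a tree $C$

- *violates* $D\sqsubseteq A$ if $D\to C$ and $A\notin l(C)$;
- is *open* if $\mathcal T\models C\sqsubseteq A$ for some $A\notin l(C)$;
- is *tame* if all its proper subtrees are models of $\mathcal T$.

Entailment queries decide openness. A tree that violates a CI of $\mathcal T$ is open. Conversely, a tame open tree violates a CI of $\mathcal T$, since it is not a model and can fail only at the root. Products and deletions of leaves preserve tameness.

For open $C$, obtain $\operatorname{prune}(C)$ by deleting non-root leaves, one at a time, as long as some such deletion keeps the tree open. We will use the following observation twice.

(∗) *If $C$ is pruned, $A\notin l(C)$, and $\mathcal T\models D\sqsubseteq A$, then every homomorphism $D\to C$ is onto.*

Indeed, the image is closed under taking parents. If it missed a node, it would miss a leaf, and that leaf could be deleted.

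The learner keeps a list $C_1,\dots,C_k$ of tame, open, pruned trees. Each violates a CI of $\mathcal T$, and so has at most $|\mathcal T|$ nodes by (∗). The hypothesis, computed by entailment queries, is
$$\mathcal H=\{C_i\sqsubseteq A\mid i\le k,\ A\in\Sigma,\ \mathcal T\models C_i\sqsubseteq A\}.$$

Since $\mathcal T\models\mathcal H$, a counterexample $C\sqsubseteq A$ is entailed by $\mathcal T$ and not by $\mathcal H$. From it we compute a tame open model $E$ of $\mathcal H$ in polynomial time, as follows. Add concept names to the nodes of $C$ as demanded by the CIs of $\mathcal H$, until the tree is a model of $\mathcal H$. The root does not get $A$, because $\mathcal H\not\models C\sqsubseteq A$, so the tree is open. Let $E$ be a smallest open subtree. It is a model of $\mathcal H$, and it is tame because none of its proper subtrees violates a CI of $\mathcal T$.

Say that $C_i$ *matches* $E$ if $\mathcal T\models C_i\times E\sqsubseteq A$ for some $A\notin l(E)$. In that case $C_i\times E$ is tame and open.

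> **Algorithm 2**
> 1. Start with the empty list.
> 2. While the equivalence query $\mathcal H$ yields a counterexample, compute $E$ from it. If some $C_i$ matches $E$, replace the first such $C_i$ by $\operatorname{prune}(C_i\times E)$. Otherwise append $\operatorname{prune}(E)$.
> 3. Output $\mathcal H$.

**Lemma 5.** *The list never has more than $|\mathcal T|$ entries.*

**Proof.** It suffices to show that no two entries violate the same CI of $\mathcal T$. We prove a stronger invariant: if $i<j$ and $C_j$ violates $D\sqsubseteq A\in\mathcal T$, then $D\not\to C_i$.

Replacing $C_i$ by a tree that maps to it preserves $D\not\to C_i$. So we need only consider a tree $C'$ newly written at position $j$. Suppose it violates $D\sqsubseteq A\in\mathcal T$ and $D\to C_i$ for some $i<j$. From $D\to C'\to E$ we get $D\to C_i\times E$. As $C_i$ does not match $E$, we have $A\in l(E)$. Hence $C'$ was not appended, but replaced an entry $C_j$, and $l(C')=l(C_j)\cap l(E)$ gives $A\notin l(C_j)$. Since $D\to C'\to C_j$, that entry already violated $D\sqsubseteq A$, contradicting the invariant. ∎

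**Lemma 6.** *The entry at each position is replaced $O(|\mathcal T|^4)$ times.*

**Proof.** Let $C'=\operatorname{prune}(C\times E)$ replace $C$, and let $h:C'\to C$ be the projection. If $A$ witnesses the match, then $\mathcal T\models C\sqsubseteq A$, so $C\sqsubseteq A\in\mathcal H$. Since $E$ is a model of $\mathcal H$ and $A\notin l(E)$, we have $C\not\to E$. Hence $C\not\to C'$.

Clearly $l(C')\subseteq l(C)$. If the two are equal, then $h$ is onto by (∗), because $C'$ is open. If $h$ is even bijective, then $C'$ has fewer label entries than $C$, since $h^{-1}$ is not a homomorphism. Thus the triple
$$(\text{size of the root label},\ -\text{number of nodes},\ \text{number of label entries})$$
decreases lexicographically. It has $O(|\mathcal T|^4)$ possible values. ∎

Every round appends or replaces an entry and takes polynomial time. This proves the second part.

**Theorem 7.** *Algorithm 2 learns $\mathcal{EL}_{\mathsf{lhs}}$ TBoxes in polynomial time.*

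## Limits of Learnability for $\mathcal{EL}$ TBoxes

Fix $n\ge2$ and role names $r,s$. For a word $w=t_1\cdots t_k$ over $\{r,s\}$, let $\exists w.C$ abbreviate $\exists t_1.\cdots\exists t_k.C$. A *$w$-path* is a downward path whose roles spell $w$. For $\sigma\in\{r,s\}^n$ and $1\le i\le n$, put $E_i^\sigma=X_0\sqcap\exists\sigma.M_i$, and define
$$
\begin{aligned}
\mathcal T_0&=\{X_j\sqsubseteq\exists r.X_{j+1}\sqcap\exists s.X_{j+1}\mid 0\le j<n\},\\
\mathcal T_\sigma&=\mathcal T_0\cup\{A_i\sqsubseteq E_i^\sigma,\ B_i\sqsubseteq E_i^\sigma\mid 1\le i\le n\}\cup\{A\equiv E_1^\sigma\sqcap\dots\sqcap E_n^\sigma\}.
\end{aligned}
$$
The $2^n$ TBoxes $\mathcal T_\sigma$ are acyclic and have the same signature $\Sigma_n$ and the same size $O(n^2)$. Konev et al. use $n$ hidden words and one marker, where we use one word and $n$ markers.

All CIs below are $\mathcal{EL}$ CIs over $\Sigma_n$. A CI is *common* if every $\mathcal T_\sigma$ entails it. A word $\tau\in\{r,s\}^n$ *occurs* in a CI if one of its sides contains a $\tau$-path, starting at any node. Such a path is determined by its last node, so at most $|\alpha|$ words occur in a CI $\alpha$.

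**Lemma 8.** *If $\mathcal T_\tau\models C\sqsubseteq D$ and $\tau$ does not occur in $C\sqsubseteq D$, then $C\sqsubseteq D$ is common.*

**Proof.** Suppose that some $\mathcal T_\sigma$ has a model with an element satisfying $C$ but not $D$. Unravel the model from this element: take the role-labelled paths starting there as nodes, and label each path like its last element. This preserves the truth of $\mathcal{EL}$ concepts. We obtain a possibly infinite tree model $\mathcal I$ of $\mathcal T_\sigma$ whose root satisfies $C$ but not $D$.

Form $\mathcal J$ from $\mathcal I$ by changing the markers $M_i$, and only at the ends of $\tau$-paths. If a $\tau$-path ends in $e$, its first node $d$ is unique, and we set
$$e\in M_i^{\mathcal J}\quad\text{iff}\quad d\in(\exists\sigma.M_i)^{\mathcal I}.$$
By $\mathcal T_0$, a $\tau$-path starts at every instance of $X_0$. Hence $(E_i^\tau)^{\mathcal J}=(E_i^\sigma)^{\mathcal I}$ for all $i$, and so $\mathcal J\models\mathcal T_\tau$.

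As $\tau$ does not occur in $C\sqsubseteq D$, no root-preserving homomorphism from $C$ or $D$ to either tree reaches the end of a $\tau$-path. So the root of $\mathcal J$ also satisfies $C$ but not $D$, a contradiction. ∎

For equivalence queries we need small counterexamples, since large ones would buy the learner more time. Call a CI *short* if it has the form $L\sqsubseteq\exists w.Y$, where $L$ is a conjunction of distinct concept names, $0\le|w|\le n+1$, and $Y$ is a concept name or $\top$. A short CI has size at most $cn$ for an absolute constant $c$, and at most two words occur in it.

For $S\subseteq\{A_1,B_1,\dots,A_n,B_n\}$, let $\mathcal I_S$ be the following binary tree. Its nodes are the words over $\{r,s\}$ of length at most $n$, and $ut$ is the $t$-successor of $u$. Each node $u$ is labelled $X_{|u|}$, and the root also carries the names in $S$.

Call $S$ *full* if it meets every pair $\{A_i,B_i\}$. Obtain $\mathcal I_S^\sigma$ from $\mathcal I_S$ by adding $M_i$ to the leaf $\sigma$ for each pair $\{A_i,B_i\}$ that $S$ meets. Then
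$$\mathcal I_S^\sigma\models\mathcal T_\sigma\quad\text{whenever }S\text{ is not full},\tag{1}$$
because the inclusions hold by construction and both sides of the definition of $A$ are empty. Taking $S=\{A_1\}$ shows that $\mathcal T_\sigma\not\models A_1\sqsubseteq\exists\tau.M_1$ for $\tau\ne\sigma$. The targets are therefore pairwise inequivalent.

A *branch* of a concept $C$ is a concept $\exists w.Y$ such that a $w$-path leads from the root of $C$ to some node $x$, and $Y$ is $\top$ or in the label of $x$. In $\mathcal I_S$, each node has at most one successor per role, so a homomorphism is determined by the image of the root. Hence
$$\text{a node of }\mathcal I_S\text{ satisfies }C\text{ iff it satisfies every branch of }C.\tag{2}$$

**Lemma 9.** *If the short CIs entailed by an $\mathcal{EL}$ TBox $\mathcal H$ over $\Sigma_n$ are exactly the common short CIs, then $\mathcal H$ has at least $2^n$ CIs.*

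**Proof.** The CIs $X_j\sqsubseteq\exists t.X_{j+1}$ are short and common, so $\mathcal H\models\mathcal T_0$.

We first show that $\mathcal I_S\models\mathcal H$ whenever $S$ is not full. Suppose that $C\sqsubseteq D\in\mathcal H$ fails at a node $u$, and let $L$ be the conjunction of the label of $u$. The subtree at $u$ maps homomorphically to any model of $\mathcal T_0$, with $u$ sent to any instance of $L$. Hence $\mathcal H\models L\sqsubseteq C$, and so $\mathcal H\models L\sqsubseteq D$.

By (2), some branch $\exists w.Y$ of $D$ fails at $u$. We may assume $|w|\le n+1$, since a longer branch can be replaced by $\exists w'.\top$, with $w'$ the prefix of $w$ of length $n+1$. The CI $L\sqsubseteq\exists w.Y$ is then short and entailed by $\mathcal H$, so it is common. But for any $\sigma\ne uw$ it still fails at $u$ in $\mathcal I_S^\sigma$, contradicting (1).

Now consider the $2^n$ sets $S$ that contain exactly one name from each pair. For each of them, the short CI $\bigsqcap S\sqsubseteq A$ is common and fails in $\mathcal I_S$. So some CI of $\mathcal H$ fails in $\mathcal I_S$. It fails at the root, because all proper subtrees are the same as in $\mathcal I_\emptyset$, which is a model of $\mathcal H$.

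Suppose the same CI $C\sqsubseteq D\in\mathcal H$ fails at the root for two such sets $S\ne S'$. By (2), the root of $\mathcal I_{S\cap S'}$ satisfies $C$. It does not satisfy $D$, since $\mathcal I_{S\cap S'}\to\mathcal I_S$. Yet $S\cap S'$ is not full, so $\mathcal I_{S\cap S'}\models\mathcal H$, a contradiction. The $2^n$ sets thus require $2^n$ different CIs. ∎

**Theorem 10.** *No algorithm learns $\mathcal{EL}$ TBoxes in polynomial time from entailment and equivalence queries. This remains true if the targets are acyclic, queries and counterexamples range over general $\mathcal{EL}$, and the learner is charged only for the size of its queries (at least one unit each).*

**Proof.** Suppose a learner obeys a polynomial bound $p$, which we may take to be monotone. Let $q=p(|\mathcal T_\sigma|,cn)$. This is polynomial in $n$ and independent of $\sigma$. Choose $n$ with $3q+2\le2^n$.

Run the learner on $\Sigma_n$, stopping it if it is about to exceed total query size $q$. Answer an entailment query with "yes" iff the CI is common. Answer an equivalence query $\mathcal H$ with a short CI that is either common or entailed by $\mathcal H$, but not both. One exists by Lemma 9, since $|\mathcal H|\le q<2^n$.

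At most $q$ words occur in the entailment queries, and at most $2q$ in the counterexamples. So there are two distinct words $\sigma,\tau$ that occur in none of these CIs. By Lemma 8, each of $\mathcal T_\sigma$ and $\mathcal T_\tau$ entails such a CI exactly when it is common. All our answers are therefore correct for both targets.

Every counterexample has size at most $cn$, so the learner's bound ensures that we never stop it. It must then halt with a TBox equivalent to both $\mathcal T_\sigma$ and $\mathcal T_\tau$. These are inequivalent, a contradiction. ∎

## Future Work

Our arguments do not settle three questions raised by Konev et al. (2014; 2018). The first is polynomial time learnability of DL-Lite$^\exists_{\mathcal R}$ with conjunctions on the left-hand side, where one can no longer keep a tree for every possible left-hand side. The second concerns $\mathcal{EL}_{\mathsf{lhs}}$ with inverse roles, where truth at a node is no longer determined by its subtree. The third concerns acyclic $\mathcal{EL}$ TBoxes when queries and counterexamples must have a concept name on the left. Lemma 9 does not apply there, since it needs conjunctions in that position.
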